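# Recovering a Generic Linear Program from One Price in Interior Point Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point decomposition treats the linear program

$$\text{Maximize } c^Tx \ \text{ subject to } Ax=a,\ Bx=b,\ x\ge 0$$

by putting a price $w$ on the coupling constraint $Ax=a$. For a barrier parameter $t>0$, the block $Bx=b,\ x\ge0$ responds with its demand

$$R(t,w)=A\cdot\arg\max\Big\{c^Tx-wAx+t\sum_{j=1}^n\ln x_j : Bx=b,\ x>0\Big\}.$$

We ask how much this reveals about the block when $A$ is a single row, so that price and demand are scalars. For rational data, with $B$ arbitrary and $(A,b,c)$ in general position, one value of $R$, given to polynomially many bits, determines the whole block up to trivial transformations. The block can be computed from that value in polynomial time. We also prove that, apart from the smallest sizes, a program with algebraically independent data is determined by its scalar price trajectory $\hat w(t)$ among nondegenerate programs of the same size. Examples show that some general position and high precision are necessary.

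## 1. Introduction.

This paper studies an inverse problem for the decomposition framework of Kojima, Megiddo, Mizuno and Shindoh [11]. Let $A\in\mathbb R^{1\times n}$, $B\in\mathbb R^{k\times n}$, $a\in\mathbb R$, $b\in\mathbb R^k$ and $c\in\mathbb R^n$, and consider

$$\mathcal P^*\qquad\text{Maximize } c^Tx\ \text{ subject to } Ax=a,\ Bx=b,\ x\ge0 .$$

Let $Q=\{x\ge 0:Bx=b\}$. Every program in this paper is assumed to satisfy:

(A) $Q$ is bounded and contains a point $x>0$ with $Ax=a$.

(B) The $k+1$ rows of $A$ and $B$ are linearly independent.

For $t>0$ and $w\in\mathbb R$, let $\tilde x(t,w)$ attain the maximum in

$$\tilde f^p(t,w)=\max\Big\{c^Tx-w(Ax-a)+t\sum_{j=1}^n\ln x_j: Bx=b,\ x>0\Big\}.$$

We call $(A,B,b,c)$ the *block* and $R(t,w)=A\tilde x(t,w)$ its *response*. It is shown in [11] that $\tilde f^p(t,\cdot)$ is strictly convex with derivative $a-R(t,\cdot)$, and that its minimizer $\hat w(t)$ is a coordinate of the central trajectory of $\mathcal P^*$ and its dual. A coordinator can therefore trace $\hat w(t)$ using only derivatives of $\tilde f^p$, without being given $B$, $b$ or $x$.

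What does the coordinator learn? In the Dantzig–Wolfe method, a block that reports only the profit and the demand of its proposals discloses at most the polygon $\{(c^Tx,Ax):x\in Q\}$. This polygon does not even determine the dimension of $Q$. Since $\tilde f^p$ is a smoothing of the support function of the same polygon, one might expect it to disclose little more. In fact it usually discloses everything.

Call two programs *equivalent* if, after a permutation and a positive scaling of the variables, they have the same $Q$, the same function $Ax-a$ on $Q$, and objectives that differ by a constant on $Q$. Equivalent programs have the same $R-a$ and the same $\hat w$. A variable that is constant on $Q$ also has no effect on these functions. Our results are as follows.

(a) Suppose that the block is rational and that its optimal simplex tableau satisfies the conditions (G1)–(G3) of Section 2. Then it can be computed in deterministic polynomial time, up to equivalence and constant variables, from a single value $R(t,w)$ given to polynomially many bits. The query $(t,w)$ depends only on $n$ and a bound on the input size (Theorem 4.3). For every $B$, the conditions hold for all $(A,b,c)$ outside an algebraic hypersurface (Lemma 2.1).

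(b) Suppose that $k\ge1$, $n\ge\max\{k+3,5\}$, and all data of $\mathcal P^*$ are algebraically independent. Then every program of the same size that is nondegenerate in the sense of Section 5 and has the same $\hat w(t)$ on an interval is equivalent to $\mathcal P^*$ (Theorem 5.3). Almost any $(k+2)(n+1)$ exact samples of $\hat w$ suffice (Corollary 5.4).

(c) Inequivalent degenerate blocks can have identical responses. Even under (G1)–(G3), recovering all constraints, including the redundant ones, can require $\Omega(\sqrt n)$ significant bits per response, however many queries are made (Section 6).

In (a), the polytope $Q$ may have exponentially many vertices, and the algorithm also finds the constraints that are not binding at any price. The matrix $B$ may be block diagonal. Then $R$ is the total demand of several independent units, and the constraints of each unit are recovered from the total.

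Section 2 fixes notation. Section 3 expands $R$ at a vertex and along an edge of $Q$, and Section 4 turns these expansions into an algorithm. Section 5 proves (b), and Section 6 proves (c). Three routine arguments are deferred to the Appendix.

The framework of [11] has been extended to separable convex programs; see for example [13]. Disclosure in distributed optimization is studied in [10, 14]. Laud and Pankova [12] attack protocols that publish a transformed copy of an entire linear program, whereas our observer receives only scalars. We have not found the present inverse problem in the literature.

The closest reconstruction theorem known to us is that of Gravin, Lasserre, Pasechnik and Robins [7]. They recover a $d$-dimensional polytope from axial moments in $d+1$ directions, and the number of moments grows with the number of vertices. We also read geometric data from the poles of rational functions. Our measurements are different: they involve only the two directions $c$ and $A$, and our running time is polynomial in the size of the inequality description. Identifying a hidden system from the singularities of its analytically continued output is an idea that Fefferman [5] used for neural networks.

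For (b) we use the algebraic curve containing the central trajectory, which was studied by Bayer and Lagarias [1] and by De Loera, Sturmfels and Vinzant [4]. That it passes through all basic solutions is known from their work. We label these solutions through their algebraic dependences, following the strategy of Boutin and Kemper [2] and of Gortler, Theran and Thurston [6] for unlabeled distances.

## 2. Notation.

Let $d=n-k$, and let $e$ be a vector of ones. Choose an optimal basis for maximizing $c^Tx$ over $Q$, and number the nonbasic variables $1,\dots,d$. When $Bx=b$,

$$x_{d+i}=\bar b_i-\sum_{j=1}^dN_{ij}x_j\quad(1\le i\le k),\qquad c^Tx=c_0-\sum_{j=1}^d\bar c_jx_j,\qquad Ax=a_0-\sum_{j=1}^d\bar A_jx_j .$$

Our first condition is:

(G1) $\bar b>0$ and $\bar c>0$.

Define

$$\xi_j=\bar c_jx_j,\qquad K_{ij}=\frac{N_{ij}}{\bar b_i\bar c_j},\qquad \alpha_j=\frac{\bar A_j}{\bar c_j},\qquad \ell_j(w)=1-\alpha_jw,\qquad \mathcal K_j=\{0,K_{1j},\dots,K_{kj}\}.$$

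Let $K_i$ denote row $i$ of $K$. In the coordinates $\xi$,

$$Q=\{\xi\ge0: K\xi\le e\},\qquad c^Tx=c_0-e^T\xi,\qquad Ax=a_0-\alpha^T\xi .$$

Thus the *tableau* $(K,\alpha,a_0)$, together with $a$, determines $\mathcal P^*$ up to equivalence. Zero rows of $K$ correspond to constant variables. The other two conditions are:

(G2) The numbers $\alpha_1,\dots,\alpha_d$ are nonzero and distinct. Within each column of $K$, the nonzero entries are distinct.

(G3) If $j,l,l'$ are distinct and $\kappa\in\mathcal K_j$, $\kappa'\in\mathcal K_l$, $\kappa''\in\mathcal K_{l'}$ are not all zero, then the points $(\alpha_j,\kappa)$, $(\alpha_l,\kappa')$, $(\alpha_{l'},\kappa'')$ are not collinear.

**Lemma 2.1.** *For every $B$ of full row rank, there is a nonzero polynomial in $(A,b,c)$, of degree $2^{O(n)}$, that vanishes whenever one of (G1)–(G3) fails.*

The proof is in the Appendix. By the Schwartz–Zippel lemma, perturbing each entry of $(A,b,c)$ with $O(n)$ random bits makes the probability of failure exponentially small.

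## 3. Expansions of the Response.

Assume (G1) and (G2). In the coordinates $\xi$, the point $\tilde x(t,w)$ is the unique interior stationary point of the strictly concave function

$$-\sum_{j=1}^d\ell_j(w)\xi_j+t\sum_{j=1}^d\ln\xi_j+t\sum_{i=1}^k\ln(1-K_i\xi). \tag{1}$$

Put $s_j=t/\ell_j(w)$ and $\xi_j=s_j\eta_j$. The stationarity equations become

$$\eta_j=\Big(1+s_j\sum_{i=1}^k\frac{K_{ij}}{1-\sum_lK_{il}s_l\eta_l}\Big)^{-1}\qquad(1\le j\le d). \tag{2}$$

Let $\Gamma\ge1$ bound the absolute values of the entries of the tableau.

**Lemma 3.1.** *For $s\in\mathbb C^d$ with $\|s\|_\infty<1/(8n\Gamma)$, the system (2) has a unique solution $\eta(s)$ with $\|\eta-e\|_\infty\le1/2$. This solution is holomorphic, is real for real $s$, and satisfies $\eta(0)=e$. It is a power series with integer coefficients in the products $K_{il}s_l$.*

The proof is in the Appendix. For small $t>0$ and small real $w$, the point $\xi_j=s_j\eta_j(s)$ is interior to $Q$, so

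$$R(t,w)=a_0-\sum_j\alpha_js_j\eta_j(s). \tag{3}$$

Let $R_r(w)$ be the homogeneous part of degree $r$ of $\sum_j\alpha_js_j\eta_j(s)$, evaluated at $(1/\ell_1(w),\dots,1/\ell_d(w))$. This gives:

**Theorem 3.2.** *Near the origin, $R(t,w)=a_0-\sum_{r\ge1}t^rR_r(w)$. Here*

$$R_1(w)=\sum_j\frac{\alpha_j}{1-\alpha_jw},$$

*and $R_r(w)\prod_j\ell_j(w)^r$ is a polynomial of degree at most $r(d-1)$.*

Because $R_r$ is rational, it can be examined at prices where the chosen vertex is no longer optimal. At the pole $w=1/\alpha_j$, the objective $c^Tx-wAx$ is constant along the $j$th edge leaving the vertex. Near this pole we exchange the roles of price and demand. The result is a second family of rational functions, whose poles are the points where the line through the edge meets the other constraints.

**Theorem 3.3.** *Fix $j$. Let $I=\{i:K_{ij}\ne0\}$, and let $\rho_i=1/K_{ij}$ for $i\in I$. The series*

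$$E(\tau,u)=\frac1{\alpha_j}\sum_{r\ge1}\tau^{r-1}u^rR_r\Big(\frac{1-u}{\alpha_j}\Big)$$

*is holomorphic near the origin, and $E(0,0)=1$. Hence the equations*

$$\rho=\tau E(\tau,u),\qquad q=u/E(\tau,u) \tag{4}$$

*can be solved locally for $(\tau,u)$. The solution has the form $u=\sum_{r\ge1}(q\rho)^rU_r(\rho)$, where the $U_r$ are rational functions with the following properties.*

(i) $\rho U_1(\rho)=1-\sum_{p\ge1}\rho^p\sum_iK_{ij}^p$.

(ii) *$\rho^rU_r(\rho)\prod_{i\in I}(\rho-\rho_i)^r$ is a polynomial of degree at most $r(k+1)$.*

(iii) *For $i\in I$, the series $V(q)=\sum_{r\ge1}q^r\lim_{\rho\to\rho_i}(\rho-\rho_i)^rU_r(\rho)$ satisfies*

$$\frac Vq=1+\sum_{l\ne j}\frac{\mu_{il}V}{1+\mu_{il}V},\qquad\text{where}\quad 1+\mu_{il}=\frac{\alpha_j}{K_{ij}}\cdot\frac{K_{il}-K_{ij}}{\alpha_l-\alpha_j}. \tag{5}$$

*Proof:* Put $\pi_l=\alpha_l/\alpha_j$ and $\delta_l=1-\pi_l$. By (G2), $\delta_l\ne0$ for $l\ne j$. With $u=\ell_j(w)$ we have $\ell_l=\delta_l+\pi_lu$.

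We first rewrite the stationarity equations in the linear coordinates

$$\rho=\sum_l\pi_l\xi_l,\qquad \zeta_l=\delta_l\xi_l\quad(l\ne j).$$

The linear part of (1) becomes $-u\rho-\sum_{l\ne j}\zeta_l$. Give $\xi_j$ the index $0$ and $1-K_i\xi$ the index $i$. Each of these $k+1$ quantities is a nonzero constant times $\phi_i(\rho)-\mu_i\zeta$, where the row vector $\mu_i=(\mu_{il})_{l\ne j}$ and the function $\phi_i$ are

$$\begin{array}{lll}
\phi_0=\rho, & \mu_{0l}=\pi_l/\delta_l, &\\
\phi_i=\rho-\rho_i, & \mu_{il}=(\pi_l-K_{il}/K_{ij})/\delta_l & (i\in I),\\
\phi_i=1, & \mu_{il}=K_{il}/\delta_l & (i\notin I,\ i\ge1).
\end{array}$$

For $i\in I$, this is the $\mu_{il}$ of (5). Put $\zeta=t\chi$ and $q_i=t/\phi_i(\rho)$. Stationarity in $\zeta$ and in $\rho$ reads

$$\frac1{\chi_l}=1+\sum_{i=0}^k\frac{\mu_{il}q_i}{1-q_i\mu_i\chi}\quad(l\neq j),\qquad\quad u=\sum_{i\in I\cup\{0\}}\frac{q_i}{1-q_i\mu_i\chi}. \tag{6}$$

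Regard $q_0,\dots,q_k$ as independent variables near $0$. By the implicit function theorem, the first group of equations has a unique solution $\chi$ near $e$. The last equation then defines a holomorphic function $u=U(q_0,\dots,q_k)$. Let $U^{(r)}$ be its homogeneous part of degree $r$, and define

$$U_r(\rho)=U^{(r)}\big(1/\phi_0(\rho),\dots,1/\phi_k(\rho)\big).$$

Next we identify $U$ with the solution of (4). Take small nonzero complex $\tau,u$, and let $t=\tau u$. Then $s_j=\tau$ and $s_l=\tau u/(\delta_l+\pi_lu)$ for $l\neq j$. These numbers are small, so Lemma 3.1 supplies a solution $\xi_l=s_l\eta_l(s)$ of the stationarity equations. At this solution,

$$\frac\rho\tau=\eta_j(s)+\sum_{l\ne j}\frac{\pi_lu\,\eta_l(s)}{\delta_l+\pi_lu}.$$

The right side is holomorphic near $(\tau,u)=(0,0)$, where it equals $1$. Expanding it in powers of $\tau$ shows that it is $E$. Thus $\rho=\tau E$ and $q_0=t/\rho=u/E=q$.

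As $(\tau,u)\to0$, every $q_i$ tends to $0$, and $\chi_l=\delta_l\eta_l/(\delta_l+\pi_lu)$ tends to $1$. By the local uniqueness in (6),

$$u=U(q_0,\dots,q_k)=\sum_{r\ge1}t^rU_r(\rho),\qquad t=q\rho,$$

which is the asserted form.

(i) By (6), $U_1=1/\rho+\sum_{i\in I}1/(\rho-\rho_i)$. Expand this at $\rho=0$.

(ii) This follows from the definition of $U_r$.

(iii) By (G2), the numbers $0$ and $\rho_i$ $(i\in I)$ are distinct. So, as $\rho\to\rho_i$, the vector with entries $(\rho-\rho_i)/\phi_{i'}(\rho)$ tends to the $i$th unit vector. By homogeneity, $V$ is the restriction of $U$ to the $i$th coordinate axis. On that axis, (6) gives

$$\chi_l=\frac1{1+\mu_{il}V},\qquad \frac1q=\frac1V+\mu_i\chi,$$

and (5) follows. ∎

## 4. A Reconstruction Algorithm.

Let the block be rational, with input size at most $L\ge n$. By Cramer's rule, we can compute from $L$ an integer $\Gamma$ of polynomial length that bounds the entries of the tableau and a common denominator of them. Put

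$$T=n^3,\qquad H=2T^2,\qquad G=16n\Gamma,\qquad \epsilon=G^{-4H}.$$

The next lemma is a Kronecker substitution, and is proved in the Appendix.

**Lemma 4.1.** *From an approximation of $R(\epsilon^{T+1},\epsilon^T)$ with error at most $\epsilon^H$, one can compute in polynomial time the exact coefficients of $t^rw^p$ in (3) for all $r,p<T$.*

We repeatedly recover a multiset of $h$ rational numbers from its first $h$ power sums. This is done with Newton's identities and the rational roots of the resulting polynomial.

**Algorithm 4.2.**

Step 0: Query $R(\epsilon^{T+1},\epsilon^T)$ and apply Lemma 4.1. The constant term is $a_0$.

Step 1: Recover $\alpha_1,\dots,\alpha_d$ from $R_1(w)=\sum_{p\ge0}w^p\sum_j\alpha_j^{p+1}$. For each $r\le n^2$, find the rational function $R_r$ by multiplying its Taylor series by $\prod_j\ell_j^r$ and truncating after degree $r(d-1)$.

Step 2: For each $j$, invert (4) up to total degree $n^2$. Recover $\mathcal K_j$ from Theorem 3.3(i). Then find the rational functions $U_1,\dots,U_d$ from Theorem 3.3(ii), as in Step 1.

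Step 3: For each $j$ and each nonzero $\kappa\in\mathcal K_j$, let $i$ denote the row with $K_{ij}=\kappa$. Compute $V$ up to degree $d$ from the poles of $U_1,\dots,U_d$ at $1/\kappa$. Use (5) to recover the unordered set of slopes

$$S=\Big\{\frac{K_{il}-\kappa}{\alpha_l-\alpha_j}: l\ne j\Big\}.$$

Step 4: For each pair $(j,\kappa)$ of Step 3, form a row as follows. Entry $j$ is $\kappa$. For $l\ne j$, entry $l$ is the element $\kappa'\in\mathcal K_l$ with $(\kappa'-\kappa)/(\alpha_l-\alpha_j)\in S$. Output $a_0$, $\alpha$ and the distinct rows obtained.

**Theorem 4.3.** *Let the block be rational with input size at most $L$, and let it satisfy (G1)–(G3). Given $n,k,L$ and the single response of Step 0 with error at most $\epsilon^H$, Algorithm 4.2 outputs $a_0$, $\alpha$ and all nonzero rows of $K$, up to the numbering of the variables. The length of the query, the number of bits requested and the running time are polynomial in $L$.*

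*Proof:* We first check that enough coefficients are available. Step 1 uses those with $r\le n^2<T$ and $p\le n^2(d-1)<T$. The functions $R_1,\dots,R_{n^2}$ determine the map (4), and hence its inverse, up to total degree $n^2$. Step 2 uses the coefficients of $q^r\rho^p$ with $r\le d$ and $p\le d(k+1)$, and $d(k+2)\le n^2$.

In Step 3, $V=q+O(q^2)$ is known up to degree $d$, so its inverse series $q(V)$ is known up to degree $d$. By (5),

$$\frac V{q(V)}=1-\sum_{p\ge1}(-V)^p\sum_{l\ne j}\mu_{il}^p .$$

This gives the first $d-1$ power sums of the $d-1$ numbers $\mu_{il}$. The slopes are the numbers $\kappa(1+\mu_{il})/\alpha_j$.

In Step 4, the true entry $K_{il}$ passes the test. Suppose that $\kappa'\in\mathcal K_l$ passes it. Then, for some $l'\ne j$, the points $(\alpha_j,\kappa)$, $(\alpha_l,\kappa')$ and $(\alpha_{l'},K_{il'})$ lie on a nonvertical line. Since $\kappa\ne0$, (G3) forces $l'=l$, and hence $\kappa'=K_{il}$. So row $i$ is found correctly. Every nonzero row arises from some pair $(j,\kappa)$, and by (G2) no two nonzero rows are equal.

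The algorithm performs polynomially many operations on polynomials and truncated series of polynomial degree in at most two variables. Rational roots can be found in polynomial time [9]. To bound the numbers arising in a series inversion, rescale the arguments and values by a common denominator. The truncated map then has integer coefficients, bounded by some $C\ge2$ of polynomial length, and its linear part is the identity. The coefficients of its inverse are integers that can be computed degree by degree, and the method of majorants bounds those of degree $r$ by $C^{O(r)}$. The same argument applies to reciprocals of series with constant term $1$. Hence all numbers have polynomial length. ∎

Further coupling constraints cause no difficulty. Set their prices to zero, and let $\Gamma$ also cover their data. The demand for another row $A'x=a_0'-\alpha'^T\xi$ is

$$a_0'-t\sum_j\frac{\alpha'_j}{1-\alpha_jw}+O(t^2).$$

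The proof of Lemma 4.1 applies to it unchanged, and the coefficients of $tw^p$ for $p<d$ form a Vandermonde system for $\alpha'$. Thus the same query reveals the other rows as well.

## 5. The Trajectory.

We now consider an observer who makes no queries and sees only $\hat w(t)$. Write

$$D=k+1,\qquad M=\begin{pmatrix}A\\B\end{pmatrix},\qquad g=\begin{pmatrix}a\\b\end{pmatrix},\qquad v=\begin{pmatrix}w\\y\end{pmatrix}\in\mathbb R^D .$$

The central trajectory is the solution with $x,z>0$ of

$$Mx=g,\qquad z=M^Tv-c,\qquad x_jz_j=t\quad(1\le j\le n), \tag{7}$$

and $\hat w(t)$ is the first coordinate of $v(t)$. We regard each $z_j$ as an affine function of $v$.

Call $\mathcal P^*$ *nondegenerate* if all maximal minors of $(M\ \ g)$ and of $(M^T\ \ c)$ are nonzero. Call it *generic* if the entries of $(M,g,c)$ are algebraically independent over $\mathbb Q$. Almost all programs are generic, and generic programs are nondegenerate. In this section we assume $2\le D\le n-2$ and $n\ge5$.

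In a nondegenerate program, each $D$-element set $\beta\subset\{1,\dots,n\}$ is a basis. Its basic solution $(x^\beta,v^\beta,z^\beta)$ need not be feasible. The support of $x^\beta$ is exactly $\beta$, and that of $z^\beta$ is exactly the complement. The first coordinate of $v^\beta$ is

$$w_\beta=\gamma_\beta^Tc,$$

where $\gamma_\beta$ vanishes outside $\beta$ and $M\gamma_\beta=(1,0,\dots,0)^T$. For generic data, $\gamma_\beta$ has support exactly $\beta$, so the numbers $w_\beta$ are distinct and transcendental.

At $t=0$ and a basic solution, the Jacobian of (7) with respect to $(x,v,z)$ is nonsingular. The nearby complex solutions therefore form one smooth arc parametrized by $t$. We call it the *branch* $\beta$.

The coordinates of the central trajectory are analytic algebraic functions of $t>0$. Together with $t$ they generate, over $\mathbb C$, the function field $F$ of an irreducible curve $\mathcal C$, the Zariski closure of the trajectory. We use two standard facts about the places of $F$. The number of zeros of $t$, counted with multiplicity, is $[F:\mathbb C(t)]$. A function with no zeros or poles is constant.

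**Lemma 5.1.** *Let $\mathcal P^*$ be nondegenerate.*

(i) *At a place that is not a zero of $t$, all $z_j$ have the same order, and so do all $x_j$.*

(ii) *Every zero of $t$ is simple and is centered at a basic solution. For each $\beta$ there is at most one such place $P_\beta$. At $P_\beta$, the order of $z_j$ is $1$ for $j\in\beta$ and $0$ otherwise.*

(iii) *If $\mathcal P^*$ is generic, then $P_\beta$ exists for every $\beta$.*

*Proof:* (i), (ii) Fix a place. Let $o_x$ be the least order among $1,x_1,\dots,x_n$, and let $o_z$ be the least order among $1,z_1,\dots,z_n$. By nondegeneracy, any $n-D+1$ members of the first list span that list. So at most $n-D$ members have order above $o_x$. Likewise, at most $D$ members of the second list have order above $o_z$.

Suppose that $x_j$ and $z_j$ have orders $o_x$ and $o_z$ for some $j$. Then $t$ has order $o_x+o_z\le0$. The equations $x_lz_l=t$ force every $x_l$ and $z_l$ to have these same orders.

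Otherwise, every index $j$ is counted in one of the two bounds. Both bounds are then attained without counting the constant $1$, so $o_x=o_z=0$. Moreover, there is a basis $\beta$ such that $z_j$ vanishes exactly for $j\in\beta$ and $x_j$ vanishes exactly for $j\notin\beta$. Thus $t$ vanishes, and the place is centered at the basic solution of $\beta$. Near that point, $\mathcal C$ must coincide with the smooth branch $\beta$. Hence the place is unique, and $t$ is a local parameter. This proves (i) and (ii).

(iii) This is known [4]; we include a short proof. The function $t$ has a zero, so $\mathcal C$ is the Zariski closure of some branch $\beta_0$. The Taylor coefficients of this branch are rational functions over $\mathbb Q$ of the data $\theta=(M,g,c)$. Hence the ideal of $\mathcal C$ is spanned by polynomials $\Pi(\theta;t,x,v)$ that have rational coefficients as polynomials in all their arguments.

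By algebraic independence, each $\Pi(\theta';\cdot)$ vanishes on the branch $\beta_0$ of every complex $\theta'$ near $\theta$. Consider the set of all complex $(\theta',t,x,v)$ satisfying (7) with $t\ne0$. It is a connected manifold, parametrized by $M'$, $v$ and the nonzero numbers $t,x_1,\dots,x_n$. The branches just mentioned cover a nonempty open subset of it. So $\Pi$ vanishes on the whole manifold, and $\mathcal C$ contains every branch. ∎

Analytic continuation of $\hat w$ therefore yields all the numbers $w_\beta$, but without their labels. To restore the labels, call a set of six bases an *octahedron* if it has the form

$$\{J\cup\{i,l\}: i,l\in J',\ i\ne l\},\qquad |J|=D-2,\quad|J'|=4,\quad J\cap J'=\emptyset .$$

**Lemma 5.2.** *Let $\mathcal P^*$ be generic. The numbers $w_\beta$ of six distinct bases are algebraically dependent over $\mathbb Q$ if and only if the bases form an octahedron.*

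*Proof:* Consider an octahedron. On the plane $\{v:z_i=0,\ i\in J\}$, take affine coordinates $(w,w^\circ)$. Each of the four lines $z_i=0$, $i\in J'$, contains points with distinct values of $w$. So it has an equation $w^\circ=p_iw+q_i$. The six numbers are $-(q_i-q_l)/(p_i-p_l)$. They are rational functions of the five numbers

$$\frac{p_i-p_1}{p_2-p_1}\quad(i=3,4),\qquad \frac{q_i-q_1}{p_2-p_1}\quad(i=2,3,4),$$

where we have written $J'=\{1,2,3,4\}$. Hence they are dependent. (This is the classical involution relation for a complete quadrilateral.)

Conversely, let $\mathcal S$ be a minimal dependent subset of the six bases. A relation of least degree among its numbers is an identity in the data. Differentiating it gives $\sum_{\beta\in\mathcal S}\omega_\beta\,dw_\beta=0$, and minimality makes every $\omega_\beta$ nonzero. Since $dw_\beta=\gamma_\beta^T(dc-dM^Tv^\beta)$, we get

$$\sum_{\beta\in\mathcal S}\omega_\beta\,\psi(v^\beta)\,\gamma_\beta=0\quad\text{for every affine function }\psi. \tag{8}$$

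Let $\mathcal S_j=\{\beta\in\mathcal S:j\in\beta\}$. Say that $j$ *splits* if $\emptyset\ne\mathcal S_j\ne\mathcal S$. Some index splits, because $|\mathcal S|\ge2$.

Let $j$ split. Coordinate $j$ of (8) shows that the distinct points $v^\beta$, $\beta\in\mathcal S_j$, are affinely dependent. Taking $\psi=z_j$ shows that the vectors $\gamma_\beta$, $\beta\in\mathcal S\setminus\mathcal S_j$, are linearly dependent, although their supports are distinct. Each of these two families therefore has at least three members. Consequently $|\mathcal S|=6$, and $\mathcal S_j$ consists of three bases $\beta_1,\beta_2,\beta_3$ whose points $v^\beta$ are collinear.

We claim that these three bases share $D-1$ elements. Take $l\in\beta_1\setminus\beta_2$. Then $l\notin\beta_3$, since otherwise $z_l$ would vanish on the whole line. The collinearity is an identity in the data, so it persists when $c_l$ varies. This variation fixes $v^{\beta_2}$ and $v^{\beta_3}$, and moves $v^{\beta_1}$ along the line $\{z_i=0,\ i\in\beta_1\setminus\{l\}\}$. That line must therefore contain $v^{\beta_2}$ and $v^{\beta_3}$, which proves the claim.

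Hence $\mathcal S_j=\{J\cup\{j,i_p\}:p=1,2,3\}$ with $|J|=D-2$. Each $i_p$ splits. The family $\mathcal S_{i_p}$ consists of $J\cup\{j,i_p\}$ and two bases not containing $j$, so its $D-1$ common elements are $J\cup\{i_p\}$.

Thus $i_1,i_2,i_3$ occur six times in all in the three bases of $\mathcal S\setminus\mathcal S_j$. Such a basis, if it contains one of them, also contains $J$, and so contains at most two of them. The three bases are therefore the sets $J\cup\{i_p,i_{p'}\}$ with $p\neq p'$, and $\mathcal S$ is an octahedron. ∎

Two bases are *adjacent* if they share $D-1$ elements; this defines the Johnson graph. Every automorphism of this graph is induced by a permutation of $\{1,\dots,n\}$, possibly followed by complementation when $n=2D$ [3, Section 9.1].

**Theorem 5.3.** *Let $k\ge1$ and $n\ge\max\{k+3,5\}$. Let $\mathcal P^*$ be generic, and let $\mathcal P'$ be a nondegenerate program with the same $k$ and $n$. If their trajectories $\hat w$ and $\hat w'$ agree on a nonempty open interval, then the programs are equivalent.*

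*Proof:* Primes refer to $\mathcal P'$. By analyticity, $\hat w=\hat w'$ for all $t>0$. So $F_0=\mathbb C(t,\hat w)$ is a subfield of both $F$ and $F'$.

The function $\hat w$ takes the distinct values $w_\beta$ at the places $P_\beta$. These places therefore restrict to distinct zeros of $t$ in $F_0$, and $[F_0:\mathbb C(t)]\ge\binom nD$. By Lemma 5.1(ii), both $F$ and $F'$ have degree at most $\binom nD$ over $\mathbb C(t)$. Hence $F=F_0=F'$, and there is a permutation $\sigma$ of the bases with

$$P_\beta=P'_{\sigma(\beta)},\qquad w_\beta=w'_{\sigma(\beta)} .$$

The relation attached to an octahedron is an identity in the data, so it also holds for $\mathcal P'$. Lemma 5.2, applied to $\mathcal P^*$, now shows that $\sigma^{-1}$ maps octahedra to octahedra. Thus $\sigma$ permutes the octahedra.

Two adjacent bases lie in $(D-1)(n-D-1)\ge2$ common octahedra. Two distinct nonadjacent bases lie in at most one. So $\sigma$ is an automorphism of the Johnson graph. After renumbering the variables of $\mathcal P'$, either $\sigma$ is the identity, or $n=2D$ and $\sigma$ is complementation.

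By Lemma 5.1, the function $z'_j/z'_1$ has the same zeros and poles, with multiplicities, as $z_j/z_1$ in the first case and as $x_j/x_1$ in the second. So there are $h\in F$ and nonzero constants $\lambda_j$ such that, respectively,

$$z_j'=\lambda_jhz_j\ \text{ for all }j\qquad\text{or}\qquad z'_j=\lambda_jhx_j\ \text{ for all }j .$$

By nondegeneracy, $1$ and $\hat w$ are linear combinations of the $z_j'$. Hence

$$h\phi=1,\qquad \hat w\,\phi=\psi \tag{9}$$

for some complex linear forms $\phi,\psi$. They are forms in $z$ in the first case and in $x$ in the second.

We exclude the second case, in which $D\ge3$. Evaluating (9) at $P_\beta$ gives $w_\beta\phi(x^\beta)=\psi(x^\beta)$. The points $x^\beta$ affinely span $\{x:Mx=g\}$, so $\phi$ is nonzero at one of them. Extend its basis to a set $\Lambda$ of size $D+1$. The $D+1\ge4$ points $x^\beta$, $\beta\subset\Lambda$, lie on a line, on which $\phi$ has at most one zero.

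Since the $w_\beta$ are distinct, $\psi/\phi$ is a nonconstant fractional linear function on this line. In particular $\phi$ and $\psi$ have no common zero there, so $\psi/\phi$ sends each of these $x^\beta$ to $w_\beta$. Four of the points therefore have the same cross-ratio as the corresponding numbers $w_\beta$.

The cross-ratio of the $w_\beta$ does not involve $g$. The line, on the other hand, has the form $x^0+s\delta$, where $x^0$ vanishes outside $\Lambda$, and $\delta$ has support $\Lambda$ and depends only on $M$. The points lie at $s=-x_i^0/\delta_i$, $i\in\Lambda$. These positions are arbitrary as $g=Mx^0$ varies. The equality of cross-ratios is thus a nontrivial relation among the data, which contradicts genericity.

So $\sigma$ is the identity, and $\phi,\psi$ are affine functions of $v$. By (9), the quadratic $w\phi-\psi$ vanishes at every $v^\beta$. A line defined by $D-1$ of the equations $z_i=0$ contains $n-D+1\ge3$ of these points, so the quadratic vanishes on it. Since $w$ is not constant on the line, $\phi$ is constant on it. The directions of these lines span $\mathbb R^D$. Hence $\phi$ and $h$ are constant.

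Each $z'_j$ is now a constant multiple of $z_j$, and the constant is positive because both functions are. Rescale the variables of $\mathcal P'$ so that $z'=z$. Then $x'=x$ by (7). Evaluating at the places $P_\beta$ and taking affine hulls, we find that the two programs have the same sets

$$\{x:Mx=g\}\qquad\text{and}\qquad\{(w,\ A^Tw+B^Ty-c):w\in\mathbb R,\ y\in\mathbb R^k\}.$$

The second set shows that $B$ and $B'$ have the same row space, and that this space contains $A-A'$ and $(c-c')^T$. The first set supplies a common feasible point. Therefore the programs are equivalent. ∎

**Corollary 5.4.** *Let $\mathcal P^*$ be as in Theorem 5.3, and let $\nu=(k+2)(n+1)$. For almost every positive vector $(t_1,\dots,t_\nu)$, every nondegenerate program of the same size with $\hat w'(t_i)=\hat w(t_i)$ for all $i$ is equivalent to $\mathcal P^*$.*

*Proof:* A program has $\nu-1$ data entries. Consider the tuples $(\mathcal P',t_1,\dots,t_\nu)$ such that $\mathcal P'$ is nondegenerate, $\hat w'\not\equiv\hat w$, and the two functions agree at every $t_i$. These tuples form a semialgebraic set.

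A nonzero analytic semialgebraic function on $(0,\infty)$ has finitely many zeros. So the fiber over each $\mathcal P'$ is finite, and the set has dimension at most $\nu-1$. Its projection to $\mathbb R^\nu$ has measure zero. Outside that projection, Theorem 5.3 applies. ∎

## 6. Limits of Reconstruction.

Some general position is needed in both theorems. Given an $r$-regular graph with $r\ge1$, take a variable $x_i$ for each node, and a constraint $x_i+x_l+x_{il}=1$ with a slack variable $x_{il}$ for each edge. Let $c^Tx=Ax=-\sum_ix_i$, where the sum is over the nodes. The stationarity equations are solved by $x_i=\chi$ for all nodes $i$, where

$$\frac{1-w}t=\frac1\chi-\frac r{1-2\chi},\qquad 0<\chi<\frac12 .$$

So $R$ depends only on $r$ and the number of nodes. A hexagon and two disjoint triangles have the same response, and the same trajectory for each admissible $a$. They are not equivalent, since only the second block separates into two independent blocks. This is an instance of the reduction of linear programs by equitable partitions [8].

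High precision is also needed. The following proof uses the familiar pigeonhole argument for equal power sums.

**Theorem 6.1.** *Let $p\ge1$, $h=(p+1)^2$ and $n=h+2$. There are two blocks with $n$ variables and entries of $O(\log n)$ bits that satisfy (G1)–(G3), have different sets of tableau rows, and have responses with*

$$|R'(t,w)/R(t,w)-1|\le h\,2^{-p}\quad\text{for all } t>0 \text{ and } w\in\mathbb R .$$

*Proof:* Take $d=1$, $\alpha_1=1$ and $a_0=0$. Let the entries of $K$ be $1$ and the numbers $i/(2h^2)$ for $i\in S$, where $S\subset\{1,\dots,h^2\}$ has $h$ elements. There are at least $h^h$ such sets. The vector of their first $p$ power sums takes at most

$$\prod_{r=1}^ph^{2r+1}=h^{h-1}$$

values. Choose two sets for which these vectors agree.

The response is $-\xi$, where $\xi\in(0,1)$ solves

$$\frac{1-w}t=\frac1\xi-\sum_i\frac{K_{i1}}{1-K_{i1}\xi}.$$

For the two blocks, the sums on the right differ by at most $h\sum_{r>p}2^{-r}=h2^{-p}$. As a function of $1/\xi$, the right side has derivative at least $1$. Hence $|1/\xi-1/\xi'|\le h2^{-p}$. Multiplying by $\xi'<1$ completes the proof. ∎

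The rows that differ in this example are redundant inequalities. The theorem therefore concerns the recovery of the full tableau, as in Theorem 4.3.

We have not tried to minimize the precision used by Algorithm 4.2, and it is far beyond floating-point arithmetic. Theorem 4.3 is thus not a practical attack. It shows that keeping $x$ private, aggregating the demands and limiting the number of queries do not by themselves protect a block in general position.

Two questions remain open. One is how much can be recovered at a fixed precision. The other is whether the uniqueness in Theorem 5.3 can be turned into an efficient algorithm.

## Appendix. Proofs of the Auxiliary Lemmas.

**Proof of Lemma 2.1:**

Fix a basis of $B$. The matrix $N$ depends only on $B$, and the entries of $\bar b,\bar c,\bar A$ are linearly independent linear forms in $(A,b,c)$. Hence the following polynomials are nonzero:

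$$\bar b_i,\qquad \bar c_j,\qquad \bar A_j,\qquad \bar A_j\bar c_l-\bar A_l\bar c_j\ \ (j\ne l),\qquad N_{ij}\bar b_{i'}-N_{i'j}\bar b_i\ \ (i\ne i',\ N_{ij}\ne0).$$

If none of them vanishes and the basis is optimal, then (G1) and (G2) hold.

A collinearity in (G3) is the vanishing of a $3\times3$ determinant with rows $(1,\alpha_j,\kappa)$. Multiply each row by the corresponding $\bar c_j$. It becomes $(\bar c_j,\bar A_j,N_{ij}/\bar b_i)$ or $(\bar c_j,\bar A_j,0)$. The first two columns now consist of six independent variables, and the third column is nonzero and does not involve them. Clearing denominators gives a nonzero polynomial of degree at most $5$.

Take the product of these $O(n^6)$ polynomials over all bases of $B$, of which there are at most $2^n$. ∎

**Proof of Lemma 3.1:**

Let $\|\eta-e\|_\infty\le1/2$. Then $|\sum_lK_{il}s_l\eta_l|\le3/16<1/2$. The term added to $1$ in (2) therefore has modulus at most $1/4$, and the right side of (2) is within $1/3$ of $1$. Its Jacobian in $\eta$ has absolute row sums at most

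$$(4/3)^2\cdot4\cdot(1/8)^2=1/9 .$$

So the right side is a contraction of the polydisc $\|\eta-e\|_\infty\le1/2$ into itself. Its iterates from $e$ converge, uniformly in $s$, to the unique fixed point. Each iterate is holomorphic, is real for real $s$, and is a power series with integer coefficients in the products $K_{il}s_l$. Each iteration fixes at least one more degree of this series, so the limit has the same properties. ∎

**Proof of Lemma 4.1:**

For complex $t,w$ with $|t|,|w|<1/G$, we have $|s_j|<1/(8n\Gamma)$. So (3) is holomorphic there, and its modulus is at most $2\Gamma$. Let $\Delta\le\Gamma$ be a common denominator of the tableau. By Lemma 3.1, the coefficient of $t^rw^p$ becomes an integer when multiplied by $\Delta^{r+p+1}$.

Write $R(\lambda^{T+1},\lambda^T)=\sum_{h\ge0}C_h\lambda^h$. Then $\Delta^{h+1}C_h$ is an integer, and Cauchy's estimate gives $|C_h|\le G^{h+1}$.

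Let $\tilde R$ be the given approximation. Suppose that $h<H$ and that $C_0,\dots,C_{h-1}$ are known. Then

$$\Big|\epsilon^{-h}\Big(\tilde R-\sum_{i<h}C_i\epsilon^i\Big)-C_h\Big|\le\epsilon+2G^{H+1}\epsilon<\tfrac12G^{-2H}.$$

The denominator of $C_h$ is at most $G^H$, and distinct rationals with such denominators differ by at least $G^{-2H}$. Continued fractions therefore recover $C_h$ in polynomial time [9].

Finally, let $r,p<T$ and $h=r(T+1)+pT$, so that $h<H$. Any other integer representation of $h$ replaces $(r,p)$ by $(r+iT,\ p-i(T+1))$ with $i\ne0$, and one of these two numbers is negative. Hence $C_h$ is exactly the coefficient of $t^rw^p$. ∎
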